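# Extremum Estimation with Small Numerical Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the sample objective function is discontinuous, an estimator that sets its finite-difference gradient near zero is known to be asymptotically normal if the step size satisfies $n\varepsilon_n^3\to\infty$. We give the distribution theory for the range $1/n\ll\varepsilon_n\ll n^{-1/3}$, where stochastic equicontinuity fails and the numerical first-order condition has many approximate roots. First, a root drawn uniformly at random is consistent and asymptotically normal throughout this range, with the usual rate $\sqrt{n\varepsilon_n}$ and sandwich variance. No entropy condition is needed, and the condition $n\varepsilon_n\to\infty$ is sharp. Second, we find the exact order of the error of the least accurate root. Third, a root at the center of the root set is asymptotically normal at rate $(n/\varepsilon_n)^{1/4}$, up to a bias that can be reduced to any order in smooth designs. This rate improves as the step shrinks.

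JEL Classification: C13; C14; C63

Keywords: Numerical derivative, cube root asymptotics, multiple roots, occupation measure

## 1 Introduction

An optimization routine without an analytic gradient usually stops when a finite-difference gradient falls below a tolerance. Hong, Mahajan and Nekipelov (2015), henceforth HMN, showed that the step size $\varepsilon_n$ then determines the statistical behavior of the output. We use the numbering of their September 2010 working paper. For discontinuous objectives, their Theorem 6 gives consistency when $n\varepsilon_n/\log n\to\infty$. Their Theorem 9 gives

$$\sqrt{n\varepsilon_n}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1})\tag{1}$$

when $n\varepsilon_n^3\to\infty$ and the bias is negligible. Their Theorem 13 treats the boundary $\varepsilon_n\asymp n^{-1/3}$, and their distribution theory ends there. This paper treats the steps below that boundary.

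The same boundary appears elsewhere. The smoothed maximum score estimator of Horowitz (1992) uses larger bandwidths. The numerical Hessian of Cattaneo, Jansson and Nagasawa (2020) requires $n\varepsilon_n^3\to\infty$ in cube root problems. That paper and Hong and Li (2020) study inference for the global maximizer of Kim and Pollard (1990). Jun, Pinkse and Wan (2015), building on Chernozhukov and Hong (2003), improve on the cube root rate by averaging with weights that are exponential in the objective. For undersmoothed kernel estimators in one dimension, Mammen, Marron and Fisher (1992) and Riedel (1997) compute expected numbers of spurious zeros. We know of no limit distribution for roots of a numerical gradient when $n\varepsilon_n^3\to0$.

We find that accuracy in this range depends on which root is returned.

| Root | Order of the error | Result |
|---|---|---|
| Uniformly drawn | $(n\varepsilon_n)^{-1/2}$, with limit (1) | Theorem 1 |
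| Least accurate | $\{\log(1/(n\varepsilon_n^3))/(n\varepsilon_n)\}^{1/2}$ | Theorem 2 |
| Central | $(\varepsilon_n/n)^{1/4}$, with a normal limit, plus bias | Theorem 3 |

Theorem 1 is the main result. It extends (1) to all steps with $1/n\ll\varepsilon_n\ll n^{-1/3}$, and it removes the logarithm from the consistency condition. It drops the entropy condition of HMN, but uses a locally uniform form of their covariance condition. It also specifies how the root is selected, which we show cannot be avoided. Theorems 2 and 3 use further assumptions, which we verify for the maximum score objective.

Several ideas in the proofs are borrowed. That small increments of a rough process have a Gaussian occupation measure is due to Wschebor (1992); Varron (2011) proves a version for the uniform empirical process. Our Fourier bounds adapt Berman's (1969) method for local times and Esseen's (1968) concentration inequality. Normal approximation through resampling differences follows the approach of Chatterjee (2008). The bias correction is Richardson extrapolation, used for bandwidths by Schucany and Sommers (1977).

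## 2 The numerical first-order condition

### 2.1 Definitions

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $\Theta\subset\mathbb R^d$ be compact, with $\theta_0$ in its interior. The function $g(z,\theta)=g_\theta(z)$ is jointly measurable and is defined for $\theta$ in an open set $\Theta^+\supset\Theta$. Put $\hat Q_n(\theta)=n^{-1}\sum_i g(Z_i,\theta)$ and $Q(\theta)=Pg_\theta$. We allow any central difference formula

$$[L^\varepsilon f(\theta)]_j=\frac1\varepsilon\sum_{l=-p}^pc_l\,f(\theta+l\varepsilon e_j),\qquad c_{-l}=-c_l,\qquad\sum_l l\,c_l=1 .$$

We drop the index $n$ from the step $\varepsilon$, from the tolerance $\tau\in(0,1]$, and from

$$\sigma=(n\varepsilon)^{-1/2},\qquad\lambda=\varepsilon/\sigma=(n\varepsilon^3)^{1/2}.$$

Except in Proposition 1(i), we assume throughout that

$$n\varepsilon\to\infty,\qquad n\varepsilon^3\to0,\qquad\tau\to0 .\tag{2}$$

A *root* is a point of the set

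$$\mathcal R_n=\{\theta\in\Theta:\ |L^\varepsilon\hat Q_n(\theta)|\le\tau\sigma\}.$$

Every root satisfies the estimating equation $L^\varepsilon\hat Q_n(\hat\theta)=o_p((n\varepsilon)^{-1/2})$ that HMN use for discontinuous objectives.

For $t\in T=\{t:\theta_0+\sigma t\in\Theta\}$ define

$$\Delta_t(z)=\varepsilon L^\varepsilon g(z,\theta_0+\sigma t),\qquad S_t=\sigma\sum_{i=1}^n\Delta_t(Z_i),\qquad\mu_t=ES_t,\qquad\bar S_t=S_t-\mu_t .$$

Then $\theta_0+\sigma t$ is a root exactly when $|S_t|\le\tau$.

We write $\varphi_A$ for the $N(0,A)$ density. Positive constants $c,C$ do not depend on $n$ and may change between lines. Bounds are asserted for all large $n$.

### 2.2 Local behavior of the numerical gradient

**ASSUMPTION 1.** *$Q$ is three times continuously differentiable on $\Theta^+$. The only zero of $\nabla Q$ in $\Theta$ is $\theta_0$, and $H=\nabla^2Q(\theta_0)$ is nonsingular.*

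**ASSUMPTION 2.** *(i) $g$ is bounded, and $P(g_\theta-g_{\tilde\theta})^2\le C|\theta-\tilde\theta|$ on $\Theta^+$.*

*(ii) As $(\theta,h)\to(\theta_0,0)$,*
$$P(g_{\theta+h}-g_\theta)^2=V(h)+o(|h|),$$
*where $V(ah)=|a|V(h)$ for real $a$, and $V(h)>0$ for $h\ne0$.*

Part (i) is the mean-square Lipschitz condition of HMN, imposed on the whole parameter space. Part (ii) says that the covariance kernel of Kim and Pollard (1990) exists locally uniformly.

Let $T_0=\{|t|\le r_0/\sigma\}$ for a small fixed $r_0$. By Assumption 1, $\mu_t=\sigma^{-1}\nabla Q(\theta_0+\sigma t)+O(\varepsilon\lambda)$ uniformly on $T$. Hence $\mu_t\to Ht$ locally uniformly, and for small $r_0$,

$$|\mu_t|\ge c|t|-1\ \text{ on }T,\qquad|\mu_t-Ht|\le|Ht|/2+1\ \text{ on }T_0 .\tag{3}$$

For $v\in\mathbb R^d$, let $k_v:\mathbb R\to\mathbb R^d$ have components $k_{v,j}(x)=\sum_lc_l\mathbf 1\{x\le lv_j\}$. This step function is even almost everywhere, vanishes outside $[-p|v|,p|v|]$, and integrates to $v$.

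**LEMMA 1.** *Under Assumptions 1 and 2, $V(h)=\int|v'h|\,\pi(dv)$ for a finite measure $\pi$ on the unit sphere whose support spans $\mathbb R^d$. Put*
$$\mathcal C(y)=\iint k_v(x)\,k_v(x-v'y)'\,dx\,\pi(dv),\qquad\Omega=\mathcal C(0).$$
*Then $\Omega$ is positive definite, and $\operatorname{Var}(S_t)\succeq\Omega/2$ on $T_0$ if $r_0$ is small. For bounded $t_n$ and fixed $y$, the pair $(\bar S_{t_n},\bar S_{t_n+\lambda y})$ is asymptotically normal with variances $\Omega$ and cross-covariance $\mathcal C(y)$.*

We write $\Sigma=H^{-1}\Omega H^{-1}$. Informally, $S_t$ is $Ht$ plus Gaussian noise that oscillates on the short scale $\lambda$. The noise cancels $Ht$ on a fraction of each small region proportional to $\varphi_\Omega(Ht)$. The next section makes this precise.

## 3 Rates of convergence and asymptotic distributions

### 3.1 A root drawn at random

Let $\hat\theta$ be drawn uniformly from $\mathcal R_n$, and let it be an arbitrary point if $\mathcal R_n$ has zero volume. This is the output of a uniform random search of $\Theta$ that stops once the tolerance is met.

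Assumptions 1 and 2 suffice if $\tau$ tends to zero slowly. For an explicit range of tolerances we add a nondegeneracy condition.

**ASSUMPTION 3.** *For all $\theta_1,\dots,\theta_{4pd}$ in a neighborhood of $\theta_0$ and all weights with $\sum_ia_i=0$,*
$$\operatorname{Var}\Big(\sum_ia_i\,g(Z,\theta_i)\Big)\ge-c\sum_{i,j}a_ia_jV(\theta_i-\theta_j).$$

Let $U_\tau$ be the uniform density on $\{|x|\le\tau\}$.

**LEMMA 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\tau\ge\sigma$, then $EU_\tau(S_t)\le Ce^{-c|t|}$ on $T$.*

*(ii) There is a sequence $\underline\tau_n\to0$ such that, if $\tau\ge\underline\tau_n$, every measurable $\psi$ of polynomial growth satisfies*
$$E\Big|\int_T\psi(t)U_\tau(S_t)\,dt-\int\psi(t)\varphi_\Omega(Ht)\,dt\Big|\to0 .\tag{4}$$

*(iii) Suppose Assumption 3 holds and $\tau/\sigma\to\infty$. Then (4) holds. If also $r=r_n\le1$ and $r/\lambda\to\infty$, then $\int_B\{U_\tau(S_{rx})-\varphi_\Omega(rHx)\}\,dx\xrightarrow{p}0$ for every fixed ball $B$.*

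**THEOREM 1.** *Suppose (2) and Assumptions 1 and 2 hold. Suppose either that $\tau\ge\underline\tau_n$, or that Assumption 3 holds and $\tau\sqrt{n\varepsilon}\to\infty$. Then $\mathcal R_n$ has positive volume with probability tending to one. For every measurable $\psi$ of polynomial growth,*
$$\frac1{\operatorname{vol}\mathcal R_n}\int_{\mathcal R_n}\psi\big(\sqrt{n\varepsilon}\,(\theta-\theta_0)\big)\,d\theta\xrightarrow{p}\int\psi(t)\,\varphi_\Sigma(t)\,dt .$$
*In particular, $\hat\theta$ is consistent and*
$$\sqrt{n\varepsilon}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1}).$$

The condition $\tau\sqrt{n\varepsilon}\to\infty$ asks only that the stopping threshold $\tau\sigma$ be large relative to $1/(n\varepsilon)$. That is the size of one observation's contribution to the numerical gradient.

The theorem also shows that $n\varepsilon$ times the covariance matrix of the uniform law on $\mathcal R_n$ is consistent for $\Sigma$. Wald inference therefore needs no estimate of the Hessian.

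Neither the condition $n\varepsilon\to\infty$ nor the use of a selection rule can be dropped. To state this, let $\Pi_n(\theta)$ be a root nearly closest to $\theta$. Specifically, draw it uniformly from the roots within distance $j\varepsilon$ of $\theta$, where $j$ is the least integer for which these have positive volume.

**PROPOSITION 1.** *(i) Suppose $P\{g_\theta\ne g_{\tilde\theta}\}\le C|\theta-\tilde\theta|$ on $\Theta^+$ and $\liminf n\varepsilon<\infty$. Then $\hat\theta$ is inconsistent for every choice of tolerance.*

*(ii) Suppose Assumptions 1–3 hold and $\tau/\sigma\to\infty$. Let $\delta_n\le\sigma$ and $\delta_n/\varepsilon\to\infty$. If $\check\theta-\theta_0=O_p(\delta_n)$, then $\Pi_n(\check\theta)-\check\theta=o_p(\delta_n)$.*

Take $\check\theta=\theta_0+\sigma\xi$ in part (ii), with $\xi$ any random vector. It follows that every probability law is the limit of $\sqrt{n\varepsilon}(\theta_n-\theta_0)$ for some sequence of roots $\theta_n$.

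### 3.2 The least accurate root

The remaining results need sharper control of the root set. The next assumption limits the number and size of the jumps. The one after it measures smoothness by an integer $\nu\ge2$.

**ASSUMPTION 4.** *On a ball around $\theta_0$, $P|g_\theta-g_{\tilde\theta}|\le C|\theta-\tilde\theta|$. For every $z$, the total variation of $g(z,\cdot)$ along each axis-parallel segment in this ball is at most $C$.*

**ASSUMPTION 5.** *$Q$ is of class $C^{\nu+1}$ near $\theta_0$. For $k=2,\dots,\nu$ there is a tensor-valued function $M_k$ of class $C^{\nu+1-k}$ such that, uniformly near $\theta_0$ as $\varepsilon\to0$,*
$$\varepsilon^{-1}P\{\varepsilon L^\varepsilon g(\cdot,\theta)\}^{\otimes k}=M_k(\theta)+O(\varepsilon).$$

We also strengthen the tolerance condition to

$$\tau\sqrt{n\varepsilon}\ge n^\alpha\quad\text{for some }\alpha>0 .\tag{5}$$

Fix an even, infinitely differentiable probability density $w$ supported in the unit ball. Put $w_\tau(x)=\tau^{-d}w(x/\tau)$, and set $w_\tau(S_t)=0$ for $t\notin T$.

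**LEMMA 3.** *Suppose Assumptions 1–5 and (5) hold.*

*(i) Uniformly in $t\in\mathbb R^d$,*
$$Ew_\tau(S_t)=\sum_{j=0}^{\nu-2}\sigma^jq_j(t)+O\big((\sigma^{\nu-1}+\varepsilon)e^{-c|t|}\big).$$
*The functions $q_j$ depend on $(n,\varepsilon,\tau)$ only through $\tau$. They satisfy $|q_j(t)|\le Ce^{-c|t|}$, and $q_0(t)=(w_\tau*\varphi_\Omega)(Ht)$.*

*(ii) For measurable $\psi$ and any measurable set $B$ of diameter at most $2$,*
$$\operatorname{sd}\Big(\int_B\psi(t)w_\tau(S_t)\,dt\Big)\le C\sqrt\lambda\,\sup_{t\in B}|\psi(t)|e^{-c|t|}.$$

**THEOREM 2.** *Let $d_n=\{\log(1/(n\varepsilon^3))/(n\varepsilon)\}^{1/2}$.*

*(i) Suppose Assumptions 1 and 2(i) hold, $\{g_\theta\}$ is an image admissible Suslin VC-subgraph class, and $n\varepsilon/\log n\to\infty$. Then $\sup_{\theta\in\mathcal R_n}|\theta-\theta_0|=O_p(d_n)$.*

*(ii) Suppose (5) and Assumptions 1–5 hold with $\nu=2$. Then for some $c>0$, with probability tending to one, there is a root with $|\theta-\theta_0|\ge c\,d_n$.*

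Lemma 5 and Theorem 8 of the 2010 version of HMN state the orders $o_p(\sigma\sqrt{\log n})$ and $O_p(\sigma)$ for any consistent root. Their conditions allow $\varepsilon=n^{-1/2}$. Part (ii) shows that those statements need a further restriction on the step or on the root.

### 3.3 The central root

Define the weighted center of the root set,

$$\bar\theta(\varepsilon)=\frac{\int_\Theta\theta\,w\big(\sqrt{n\varepsilon}\,L^\varepsilon\hat Q_n(\theta)/\tau\big)\,d\theta}{\int_\Theta w\big(\sqrt{n\varepsilon}\,L^\varepsilon\hat Q_n(\theta)/\tau\big)\,d\theta},$$

with any value if the denominator vanishes. To reduce bias, combine $\nu-1$ steps with a common $\tau$:

$$\theta^\dagger=\sum_{m=1}^{\nu-1}\beta_m\,\bar\theta(m\varepsilon),\qquad\sum_m\beta_m=1,\qquad\sum_m\beta_mm^{-j/2}=0\quad(2\le j\le\nu-1).$$

This generalized Vandermonde system has a unique solution. For $\nu=2$ we have $\theta^\dagger=\bar\theta(\varepsilon)$. We call $\Pi_n(\theta^\dagger)$ the *central root*.

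For $\phi$ with $\int\phi=0$, put $\mathcal E(\phi)=-\frac12\iint\phi(t)\phi(s)V(t-s)\,dt\,ds$. Define a symmetric matrix $\Gamma$ by $b'\Gamma b=\mathcal E(\phi_b^*)$, where

$$\phi_b(t)=\operatorname{div}\{(b't)H^{-1}\nabla\varphi_\Sigma(t)\},\qquad\phi^*(t)=\sum_m\beta_m\,m^{(d+1)/2}\phi(\sqrt m\,t).$$

**THEOREM 3.** *Suppose (2), (5) and Assumptions 1–5 hold. Then*
$$\theta^\dagger-\theta_0=(\varepsilon/n)^{1/4}\,\Gamma_n^{1/2}\xi_n+O_p\big((n\varepsilon)^{-\nu/2}\big),\qquad\xi_n\xrightarrow{d}N(0,I_d),$$
*and the central root has a representation of the same form. The matrices $\Gamma_n$ are deterministic and bounded, and $\liminf b'\Gamma_nb\ge b'\Gamma b>0$ for every $b\neq0$.*

*Moreover, $\Gamma_n\to\Gamma$ if, for every $R$ and each of the steps used,*
$$\iint_{|t|,|s|\le R}\big(\varepsilon^{-1}P|\Delta_t||\Delta_s|\big)^2\,dt\,ds=o(\lambda).\tag{6}$$

Since $(\varepsilon/n)^{1/4}=(n\sigma)^{-1/2}$, the width $\sigma$ of the root set takes over the role of the bandwidth. A smaller step widens the set and lowers the variance of its center.

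The choice $\varepsilon\asymp n^{-(2\nu-1)/(2\nu+1)}$ gives the error $O_p(n^{-\nu/(2\nu+1)})$, which approaches $n^{-1/2}$ as $\nu$ grows. Kernel smoothing with a large bandwidth also attains this rate, and it is the minimax rate for binary response (Horowitz, 1992, 1993). What is new is that the roots attain it at steps far below $n^{-1/3}$.

## 4 Application: threshold objectives and maximum score

Consider $g(Z,\theta)=Y\,\mathbf 1\{X_0\le X'\theta\}$. Maximum score is the case in which $Y+\frac12$ is the binary outcome and $-X_0$ is the regressor with unit coefficient. Let $f_0(y|x)$ be the conditional density of $X_0$ given $X$, and put $f_k(y|x)=E[Y^k|X_0=y,X=x]\,f_0(y|x)$.

**PROPOSITION 2.** *Suppose that:*

- *$Y$, $X$ and $f_0$ are bounded, and $EXX'$ is nonsingular;*
- *for $1\le k\le\nu$, $f_k$ has $\nu+1-k$ uniformly bounded continuous derivatives in $y$;*
- *$\operatorname{Var}(Y|X_0=y,X=x)\,f_0(y|x)\ge c$ whenever $|y-x'\theta_0|\le c$;*
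- *$\theta_0$ is the only zero of $\nabla Q$ in $\Theta$, and $H$ is nonsingular.*

*Then Assumptions 1–5 hold, as do the conditions on $g$ in Proposition 1(i) and Theorem 2(i). Condition (6) holds if two independent copies of $X$ are almost surely linearly independent.*

Discrete regressors are allowed in $X$. As an example, take $\varepsilon=n^{-1/2}$, $\nu=2$ and $\tau=1/\log n$. The least accurate root has error of order $n^{-1/4}\sqrt{\log n}$. A random root is asymptotically normal at rate $n^{1/4}$. The central root is asymptotically normal at rate $n^{3/8}$, which is faster than the $n^{1/3}$ rate of the exact maximizer.

## 5 Conclusion

For discontinuous parametric objectives, normal inference from a numerical gradient remains possible for steps down to order $1/n$. Below $n^{-1/3}$ the roots are spread around $\theta_0$ according to the sandwich normal law. Their spread estimates the variance, and their center is more accurate than a typical root. We have not treated Hölder-continuous, U-statistic or semiparametric objectives.

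## A Proofs

We take $r_0$ small enough that the local assumptions hold on the ball of radius $2r_0$ around $\theta_0$.

### A.1 Proof of Lemma 1

If $\sum a_i=\sum b_j=0$, then

$$P\Big(\sum_ia_ig_{\theta_i}\Big)\Big(\sum_jb_jg_{\theta_j}\Big)=-\tfrac12\sum_{i,j}a_ib_j\,P(g_{\theta_i}-g_{\theta_j})^2.\tag{A.1}$$

Take $b=a$ and $\theta_i=\theta_0+\delta h_i$, divide by $\delta$, and let $\delta\downarrow0$. This shows that $V$ is conditionally negative definite. Also $V(h)\le C|h|$. By the theorems of Schoenberg and Bochner, $e^{-V}$ is a characteristic function, and by homogeneity its law is symmetric 1-stable.

The exponent of such a law has the form $\int|v'h|\,\pi(dv)$ with $\pi$ finite (Samorodnitsky and Taqqu, 1994, Theorem 2.4.3). The support of $\pi$ spans $\mathbb R^d$ because $V>0$ off the origin. The algebra behind (A.1) now gives

$$-\tfrac12\sum_{i,j}a_ib_jV(h_i-h_j)=\iint\Big(\sum_ia_i\mathbf 1\{x\le v'h_i\}\Big)\Big(\sum_jb_j\mathbf 1\{x\le v'h_j\}\Big)dx\,\pi(dv).\tag{A.2}$$

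Since $P\Delta_t=O(\varepsilon)$, we have $\operatorname{Cov}(S_t,S_{t+\lambda y})=\varepsilon^{-1}P\Delta_t\Delta_{t+\lambda y}'+O(\varepsilon)$. By (A.1), (A.2) and Assumption 2(ii), this tends to $\mathcal C(y)$ as $n\to\infty$ and $\sigma t\to0$. Cauchy–Schwarz gives $u'\Omega u\ge(2p)^{-1}\int(u'v)^2\pi(dv)>0$ for $u\neq0$, and the bound on $T_0$ follows. The summands of $S_t$ are $O(\sigma)$, so Lindeberg's theorem gives normality. □

### A.2 Three auxiliary bounds

Let $\bar\Delta_t=\Delta_t-P\Delta_t$. Put $\bar K=c_0/\sigma$, where $c_0\le1$ is a constant with $2c_0\sup|\bar\Delta_t|\le1$. Define

$$\mathcal Q=\operatorname{Var}(u'S_t+\tilde u'S_s),\qquad\rho(t,s)=\varepsilon^{-1}P|\Delta_t||\Delta_s|+\varepsilon .$$

A function $f$ on an interval satisfies $\int|f(x+h)-f(x)|\,dx\le|h|\operatorname{TV}(f)$. Apply this along axis-parallel lines. Under Assumption 4, for $t\in T_0$ and $B\subset T_0$ of diameter at most 2, we obtain

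$$P|\Delta_t|\le C\varepsilon,\qquad\sup_z\int_B|\Delta_s(z)|\,ds\le C\lambda,\qquad\int_B\rho(t,s)\,ds\le C\lambda .\tag{A.3}$$

**LEMMA 4.** *Suppose Assumptions 1 and 2 hold. Let $t,s\in T_0$, $\zeta=a+iu$ and $\tilde\zeta=\tilde a+i\tilde u$, with $|a|,|\tilde a|\le1$ and $|u|,|\tilde u|\le\bar K$.*

*(i) $|Ee^{\zeta'\bar S_t}|\le Ce^{-c|u|^2}$. For $u=0$ this holds for all $t\in T$ and $|a|\le2$.*

*(ii) $|Ee^{\zeta'\bar S_t+\tilde\zeta'\bar S_s}-Ee^{\zeta'\bar S_t}\,Ee^{\tilde\zeta'\bar S_s}|\le Ce^{-c\mathcal Q}$. Under Assumption 4 it is also at most $C\rho(t,s)|\zeta||\tilde\zeta|e^{-c\mathcal Q}$.*

*Proof.* Put $\eta=e^{\sigma\zeta'\bar\Delta_t}$ and $\tilde\eta=e^{\sigma\tilde\zeta'\bar\Delta_s}$. Let $A+iB=\sigma\zeta'\bar\Delta_t+\sigma\tilde\zeta'\bar\Delta_s$. Then $|A|,|B|\le1$ and $\operatorname{Var}B=\mathcal Q/n$. Also $Pe^A\le1+PA^2\le1+C/n$, which uses only Assumption 2(i) and gives the case $u=0$.

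With an independent copy $(A^*,B^*)$,

$$|P\eta\tilde\eta|^2=Ee^{A+A^*}\cos(B-B^*)\le(Pe^A)^2-c\operatorname{Var}B\le e^{(C-c\mathcal Q)/n}.$$

Taking $\tilde\zeta=0$ and using Lemma 1 proves (i). Since $\mathcal Q\le2\operatorname{Var}(u'S_t)+2\operatorname{Var}(\tilde u'S_s)$, the product $|P\eta\,P\tilde\eta|^2$ has a bound of the same form. This proves the first bound in (ii).

Under Assumption 4,

$$|P\eta\tilde\eta-P\eta P\tilde\eta|\le P|\eta-1||\tilde\eta-1|+P|\eta-1|\,P|\tilde\eta-1|\le Cn^{-1}|\zeta||\tilde\zeta|\rho(t,s).$$

The second bound follows from $|x^n-y^n|\le n|x-y|\max(|x|,|y|)^{n-1}$. □

**LEMMA 5.** *Under Assumptions 1–3 there is a random basis of unit vectors $v_1,\dots,v_d$, with $|\det(v_1,\dots,v_d)|\ge c$ and expectation operator $E_v$, such that for $t,s\in T_0$,*
$$\mathcal Q\ge c\,E_v\Big[|u+\tilde u|^2+\sum_j\omega_j(v_j'\tilde u)^2\Big],\qquad\omega_j=\min\{1,|v_j'(s-t)|/\lambda\}.$$

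*Proof.* By Assumption 3 and (A.2), $\mathcal Q\ge c\int\|F_v\|_2^2\,\pi(dv)$, where

$$F_v(x)=u'k_v(x)+f(x-y),\qquad f=\tilde u'k_v,\qquad y=v'(s-t)/\lambda .$$

The function $F_v$ has integral $(u+\tilde u)'v$ and support of measure at most $4p$. So $\|F_v\|_2^2\ge((u+\tilde u)'v)^2/(4p)$.

Because $k_v$ is even, $F_v(x)-F_v(-x)=f(x-y)-f(x+y)$ almost everywhere. So $4\|F_v\|_2^2\ge\|f(\cdot+h)-f\|_2^2$ with $h=2|y|$. We claim that

$$\|f(\cdot+h)-f\|_2^2\ge c\min(1,h)\Big(\int f\Big)^2 .$$

For $h>2p$ the two supports are disjoint and Cauchy–Schwarz suffices. For $0<h\le2p$, let $f^*(x)=\max_{i\in\mathbb Z}|f(x+ih)|$. For almost every $x$, the sequence $f(x+ih)$ starts at zero and changes value at most $2pd$ times. The left side is therefore at least $(2pd)^{-1}\int_0^hf^{*2}$. On the other hand,

$$\Big|\int f\Big|\le\frac{4p}h\int_0^hf^*\le4p\Big(\frac1h\int_0^hf^{*2}\Big)^{1/2}.$$

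This proves the claim. Since $\int f=\tilde u'v$, we get

$$\mathcal Q\ge c|u+\tilde u|^2+c\int\min(1,|y|)(v'\tilde u)^2\,\pi(dv).$$

Choose $d$ linearly independent points in the support of $\pi$, and draw $v_j$ from $\pi$ conditioned on a small neighborhood of the $j$th point. □

**LEMMA 6.** *Let $B\subset T_0$ have diameter at most $2r$, where $\lambda\le r\le1$. For $K\ge0$ and measurable $a_t,h$ with $|a_t|\le1$ and $|h|\le1$, put*
$$J=\int_B\int_{K\le|u|\le\bar K}h(t,u)\,e^{(a_t+iu)'\bar S_t}\,du\,dt .$$
*There is a bounded function $\kappa$, independent of $n,B,a_t,h$, with $\kappa(K)\to0$ as $K\to\infty$, such that:*

*(i) under Assumptions 1–3, $E|J-EJ|^2\le r^{2d}\{\kappa(K)+C\lambda/r\}$;*

*(ii) under Assumptions 1–4, $E|J-EJ|^2\le\kappa(K)\lambda$.*

*Proof.* Write the variance as an integral over $(t,s,u,\tilde u)$ and apply Lemma 4(ii). By Lemma 5 and Jensen's inequality, $e^{-c\mathcal Q}\le E_vG$, where

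$$G=\exp\Big(-c|u+\tilde u|^2-c\sum_j\omega_j(v_j'\tilde u)^2\Big).$$

It suffices to bound the integral uniformly over a fixed basis. Fix $\delta\in(0,1]$.

First consider pairs with $\min_j\omega_j<\delta$. We have $\iint G\,du\,d\tilde u\le C\prod_j\omega_j^{-1/2}$. Integrate over $s$ in the coordinates $v_j'(s-t)\in[-2r,2r]$. A coordinate with $\omega_j<\delta$ contributes at most $4\lambda\sqrt\delta$, and each other coordinate at most $4r+4\lambda$. After integration over $t$, these pairs contribute at most $C\sqrt\delta\,\lambda r^{2d-1}$.

For the other pairs, $G\le e^{-c\delta(|u|^2+|\tilde u|^2)}$. Taking $\delta=1$ proves (i). For (ii), use the second bound of Lemma 4(ii) together with (A.3). These pairs then contribute at most

$$C\lambda\Big(\int_{|u|\ge K}(1+|u|)e^{-c\delta|u|^2}du\Big)^2 .$$

Taking $\delta=1/(1+K)$ proves (ii). □

### A.3 Proof of Lemma 2

Let $\Phi$ be an even Schwartz probability density with $\Phi(0)>0$ whose Fourier transform $\hat\Phi$ is supported in the unit ball. Put $\Phi_K(x)=K^d\Phi(Kx)$.

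*Step 1: small balls and tails.* Let $t\in T_0$ and $|a|\le1$. Fourier inversion and Lemma 4(i) give $E[e^{a'\bar S_t}\Phi_{\bar K}(S_t-x)]\le C$ for all $x$. Also $\Phi_{\bar K}\ge c\sigma^{-d}$ on a ball of radius $c\sigma$. Covering larger balls by such balls gives

$$E\big[e^{a'\bar S_t}\mathbf 1\{|S_t-x|\le\delta\}\big]\le C\delta^d\qquad(\delta\ge\sigma).\tag{A.4}$$

Take a unit vector $a$ with $a'\mu_t=-|\mu_t|$. On $\{|S_t|\le\tau\}$ we have $a'\bar S_t\ge|\mu_t|-1$. So (A.4) and (3) prove (i) on $T_0$. On $T\setminus T_0$, Lemma 4(i) with $u=0$ gives $EU_\tau(S_t)\le C\tau^{-d}e^{-c|t|}$. There $\tau^{-d}\le\sigma^{-d}\le(|t|/r_0)^d$, which completes (i).

*Step 2: smoothing.* For $\sigma\le\delta\le\tau$, the shell $\{x:||x|-\tau|\le\delta\}$ is covered by $C(\tau/\delta)^{d-1}$ balls of radius $\delta$. Hence (A.4) gives

$$E|U_\tau(S_t)-U_\tau(S_t-y)|\le C(|y|+\sigma)/\tau$$

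when $|y|+\sigma\le\tau$. Otherwise the same bound follows from (A.4) with $\delta=\tau$. Therefore, for $K_n\le\bar K$ and $t\in T_0$,

$$E|U_\tau(S_t)-(U_\tau*\Phi_{K_n})(S_t)|\le C/(K_n\tau).\tag{A.5}$$

By Fourier inversion,

$$(U_\tau*\Phi_{K_n})(S_t)=(2\pi)^{-d}\int\hat U_1(\tau u)\,\hat\Phi(u/K_n)\,e^{iu'S_t}\,du .\tag{A.6}$$

If $K_n\to\infty$, the mean of (A.6) tends to $\varphi_\Omega(Ht)$ locally uniformly. This follows from Lemma 1, Lemma 4(i) and dominated convergence.

*Step 3: a fixed frequency.* Let $\psi$ be bounded and measurable with bounded support. Let $r\le1$ and $r/\lambda\to\infty$. Put $Y_t=e^{iu'S_t}-Ee^{iu'S_t}$ and $\Xi_n(u)=\int\psi(x)Y_{rx}\,dx$. We show that $\Xi_n(u)\to0$ in $L^2$.

Fix $N$, and replace $Y_t$ by the average of $Y_{t+\lambda y}$ over $|y|\le N$. This changes $\Xi_n(u)$ by at most

$$2\sup_{|y|\le N}\int|\psi(x)-\psi(x-\lambda y/r)|\,dx\to0 .$$

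By Lemma 1, for bounded $t$ the modulus of the covariance of $Y_{t+\lambda y}$ and $Y_{t+\lambda\tilde y}$ tends to

$$e^{-u'\Omega u}\,\big|e^{u'\mathcal C(\tilde y-y)u}-1\big|\le C|u|^2\,\pi\{v:|v'(\tilde y-y)|\le2p\}.$$

The average of the right side over $|y|,|\tilde y|\le N$ is at most $C|u|^2/N$. Minkowski's inequality and bounded convergence give $\limsup_n\|\Xi_n(u)\|_2\le C_\psi|u|/\sqrt N$, and $N$ is arbitrary. Since $\Xi_n$ is bounded,

$$\int_{|u|\le K}\|\Xi_n(u)\|_2\,du\to0\quad\text{for every fixed }K.\tag{A.7}$$

*Step 4: part (ii).* Take $r=1$ and a countable family of such $\psi$ that is dense in $L^1(e^{-c|t|}dt)$. By a diagonal argument, there is a sequence $K_n\to\infty$ with $K_n\le\bar K$ along which (A.7) holds for the whole family. It does not depend on $\tau$.

Put $\underline\tau_n=K_n^{-1/2}$, which is at least $\sigma$. Then (A.5)–(A.7) give (4) on the family. Part (i) extends (4) to every $\psi$ of polynomial growth.

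*Step 5: part (iii).* Take $K_n=\bar K$, so that (A.5) tends to zero. Integrate (A.6) at $t=rx$ against $\psi(x)$, center it, and split the frequencies at a fixed $K$.

The part with $|u|\le K$ tends to zero by (A.7). For the rest, divide the support of $\psi$ into finitely many sets of diameter at most 2. Lemma 6(i) with $a_t=0$ bounds its variance by $C_\psi\{\kappa(K)+\lambda/r\}$. Let $n\to\infty$ and then $K\to\infty$. This gives

$$E\Big|\int\psi(x)\{U_\tau(S_{rx})-\varphi_\Omega(rHx)\}\,dx\Big|\to0 ,$$

which is the second claim. The case $r=1$ and part (i) give (4). □

### A.4 Proof of Theorem 1

The average in the theorem equals $\int_T\psi(t)U_\tau(S_t)\,dt\big/\int_TU_\tau(S_t)\,dt$. Apply (4) to the numerator and the denominator. The denominator tends in probability to $1/|\det H|>0$, and $|\det H|\,\varphi_\Omega(Ht)=\varphi_\Sigma(t)$. This gives the first two claims. Taking expectations for bounded continuous $\psi$ gives the limit law of $\hat\theta$. □

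### A.5 Proof of Proposition 1

(i) Work along a subsequence on which $n\varepsilon$ is bounded. Each $\theta\in\Theta$ satisfies $L^\varepsilon\hat Q_n(\theta)=0$ with probability at least $(1-C\varepsilon)^n\ge c$. Let $B$ be a small ball around $\theta_0$. By Fubini's theorem,

$$\Pr(\hat\theta\notin B)\ge\frac{E\operatorname{vol}(\mathcal R_n\setminus B)}{\operatorname{vol}\Theta}\ge c\,\frac{\operatorname{vol}(\Theta\setminus B)}{\operatorname{vol}\Theta}>0 .$$

(ii) Cover $\{|x|\le M\}$ by finitely many balls of radius $\eta$, and apply Lemma 2(iii) with $r=\delta_n/\sigma$. With probability tending to one, each ball contains a set of positive volume on which $\theta_0+\delta_nx\in\mathcal R_n$. If also $|\check\theta-\theta_0|\le M\delta_n$, then $|\Pi_n(\check\theta)-\check\theta|\le2\eta\delta_n+\varepsilon$. Both $M$ and $\eta$ are arbitrary. □

### A.6 Proof of Lemma 3

For $|a|\le1$ and $\zeta=a+iu$, Fourier inversion gives

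$$w_\tau(x)=\int h_a(u)e^{\zeta'x}\,du,\qquad h_a(u)=(2\pi)^{-d}\int w(y)e^{-\tau\zeta'y}\,dy .$$

Here $|h_a(u)|\le C_N(1+\tau|u|)^{-N}$ for every $N$. By (5), $\tau\bar K\ge c_0n^\alpha$ and $\tau^{-d}\le n^{d/2}$. Hence

$$\int_{|u|>\bar K}|h_a(u)|\,du\le C/n.\tag{A.8}$$

Take $a=a_t=-Ht/|Ht|$, with $a_0=0$. By (3), $|e^{\zeta'\mu_t}|\le Ce^{-c|t|}$ on $T_0$. Note also that $1/n\le\varepsilon\le\min(\sigma,\lambda)$ and $w_\tau\le CU_\tau$.

*Part (ii).* On $B\cap T_0$, apply Lemma 6(ii) with $K=0$ to the frequencies $|u|\le\bar K$. By (A.8) and Lemma 4(i), the other frequencies have $L^2$ norm at most $Cn^{-1}e^{-c|t|}$ at each $t$.

Outside $T_0$ we have $|t|\ge r_0n^\alpha$. Lemma 2(i) then gives $Ew_\tau(S_t)^2\le C\tau^{-d}e^{-c|t|}\le Cn^{-2}e^{-c|t|/2}$. Minkowski's inequality completes the proof.

*Part (i).* Put $\gamma=1/(2\nu+6)$ and $M_1=\nabla Q$. Suppose first that $|t|,|u|\le\sigma^{-\gamma}$, and write $\varrho=1+|t|+|u|$ and $e_n=\sigma^{\nu-1}+\varepsilon$.

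Expand the exponential, using Assumption 5 and $P|\Delta_t|^{\nu+1}\le C\varepsilon$. This gives $Pe^{\sigma\zeta'\Delta_t}=1+\Lambda/n$, where

$$\Lambda=\sum_{k=1}^\nu\frac{\sigma^{k-2}}{k!}M_k(\theta_0+\sigma t)[\zeta^{\otimes k}]+O(e_n\varrho^{\nu+1}).$$

For $k=1$ we used $\mu_t=\sigma^{-1}M_1(\theta_0+\sigma t)+O(\varepsilon\lambda)$.

Now expand each $M_k$ at $\theta_0$, where $M_1=0$, $\nabla M_1=H$ and $M_2=\Omega$. We get $|\Lambda|\le C\varrho^2$ and

$$n\log(1+\Lambda/n)=\zeta'Ht+\tfrac12\zeta'\Omega\zeta+\sum_{j=1}^{\nu-2}\sigma^jp_j(t,\zeta)+O(e_n\varrho^{\nu+3}),$$

with fixed polynomials $p_j$ of degree at most $j+2$. By the choice of $\gamma$, all terms after the first two are $o(1)$. Exponentiating,

$$Ee^{\zeta'S_t}=e^{\zeta'Ht+\zeta'\Omega\zeta/2}\Big\{\sum_{j=0}^{\nu-2}\sigma^jP_j(t,\zeta)+O(e_n\varrho^C)\Big\},\tag{A.9}$$

with fixed polynomials $P_j$ and $P_0=1$. For all $t$, define

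$$q_j(t)=\int h_{a_t}(u)\,P_j(t,\zeta)\,e^{\zeta'Ht+\zeta'\Omega\zeta/2}\,du .$$

The exponential has modulus at most $Ce^{-|Ht|-c|u|^2}$, so the $q_j$ have the stated properties.

For $|t|\le\sigma^{-\gamma}$, integrate (A.9) against $h_{a_t}$ over $|u|\le\sigma^{-\gamma}$. By Lemma 4(i) and (A.8), the omitted frequencies contribute $O(e_ne^{-c|t|})$ to $Ew_\tau(S_t)$. By the Gaussian bound just given, the same is true of each $q_j$.

For $|t|>\sigma^{-\gamma}$, both $Ew_\tau(S_t)$ and $q_j(t)$ are $O(e^{-c|t|})$, which is $O(e_ne^{-c|t|/2})$. □

### A.7 Proof of Theorem 2

(i) We use two maximal inequalities for a uniformly bounded class $\mathcal F$ with $\sup_{\mathcal F}Pf^2\le v\le1/2$. Both have the form

$$E\sup_{\mathcal F}\Big|\sum_i\{f(Z_i)-Pf\}\Big|\le C(\sqrt{nv\ell}+\ell).$$

For a finite class this holds with $\ell=\log(1+\#\mathcal F)$, by Bernstein's inequality and van der Vaart and Wellner (1996, Lemma 2.2.10). For a measurable class with polynomial uniform covering numbers it holds with $\ell=\log(1/v)$ (Giné and Guillou, 2001, Proposition 2.1). The coordinates of $\Delta_t$ and of $\Delta_t-\Delta_s$ form such classes, with constants free of $n$.

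We claim that for $R\ge1$,

$$E\sup_{t\in T,\,|t|\le R}|\bar S_t|\le C\sqrt{\log(R/\lambda)} .\tag{A.10}$$

The second inequality with $v=C\varepsilon$ bounds the left side by $C\sqrt{\log n}$. This suffices if $R/\lambda\ge n^{1/10}$.

Otherwise $\lambda>n^{-1/10}$, so $\sigma<n^{-3/10}$. Chain through nets of mesh $\lambda2^{-j}$ for $0\le j\le j_n$, where $2^{j_n}\asymp\log n$. Level $j$ has $v\le C\varepsilon2^{-j}$ and log-cardinality $\ell_j\le C\{\log(R/\lambda)+j\}$. The levels together contribute at most

$$C\sum_{j\le j_n}\big(2^{-j/2}\sqrt{\ell_j}+\sigma\ell_j\big)\le C\sqrt{\log(R/\lambda)} .$$

By the second inequality, the remainder beyond the finest net contributes $C(\sqrt{2^{-j_n}\log n}+\sigma\log n)=O(1)$. This proves (A.10).

Let $\ell=\sqrt{\log(1/\lambda)}$. By (3), for large $R$ a root with $R/2<|t|\le R$ forces $|\bar S_t|\ge cR$. By (A.10), such a root exists with probability at most $C(\ell+\sqrt R)/R$. Summing over $R=2^jM\ell$, $j\ge1$, bounds the probability of a root with $|t|>M\ell$ by $C/\sqrt M$. Since $d_n=\sqrt2\,\sigma\ell$, this proves (i).

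(ii) Let $B$ be a unit ball centered at distance $c_1\ell$ from the origin, and let $I=\int_Bw_\tau(S_t)\,dt$. We have $q_0(t)\ge ce^{-C|t|^2}$. So Lemma 3 gives

$$EI\ge c\lambda^{Cc_1^2}-C\sigma,\qquad\operatorname{sd}(I)\le C\sqrt\lambda .$$

By (5), $\sigma\le n^{-\alpha}\le\lambda^\alpha$. For small $c_1$, Chebyshev's inequality gives $\Pr(I>0)\to1$. When $I>0$, some $t\in B$ corresponds to a root. □

### A.8 Proof of Theorem 3

*Step 1: bias.* Put $I_0=\int w_\tau(S_t)\,dt$ and $I_1=\int t\,w_\tau(S_t)\,dt$, so that $\bar\theta(\varepsilon)-\theta_0=\sigma I_1/I_0$. Summing Lemma 3(ii) over a grid of cubes shows that both integrals have standard deviation $O(\sqrt\lambda)$.

The function $q_0$ is even and integrates to $1/|\det H|$. By Lemma 3(i), $EI_0\to1/|\det H|$, $EI_1\to0$, and

$$\sigma\,\frac{EI_1}{EI_0}=\sum_{j=2}^{\nu-1}\sigma^jb_j(\tau)+O(\sigma^\nu+\sigma\varepsilon),$$

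with bounded vectors $b_j(\tau)$. Moreover,

$$\frac{I_1}{I_0}=\frac{EI_1}{EI_0}+|\det H|(I_1-EI_1)+o_p(\sqrt\lambda).$$

Let a superscript $(m)$ refer to the step $m\varepsilon$, for which $\sigma$ becomes $\sigma/\sqrt m$. The weights $\beta_m$ cancel the terms in $b_j(\tau)$. Since $\varepsilon=o(\sqrt\lambda)$,

$$\theta^\dagger-\theta_0=\sigma\sqrt\lambda\,\{F_n+o_p(1)\}+O(\sigma^\nu),\qquad F_n=\frac{|\det H|}{\sqrt\lambda}\sum_m\frac{\beta_m}{\sqrt m}\big(I_1^{(m)}-EI_1^{(m)}\big).\tag{A.11}$$

Here $\sigma\sqrt\lambda=(\varepsilon/n)^{1/4}$. Set $\Gamma_n=\operatorname{Var}F_n$, which is bounded.

*Step 2: truncation.* Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on $\{|t|\le1/2\}$. Put $w^K(x)=\int_{|u|\le K}h_0(u)e^{iu'x}\,du$. This function is real, and its first two derivatives are bounded by a constant depending only on $K$.

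Fix $b\in\mathbb R^d$. Define $F$ from $b'F_n$ by replacing $I_1$, at each step size, with $\int t\,\chi(t/R)\,w^K(S_t)\,dt$. Lemma 3(ii), Lemma 6(ii) with $a_t=0$, and (A.8) give

$$\limsup_n\|b'F_n-F\|_2\le Ce^{-cR}+C_R\sqrt{\kappa(K)} .\tag{A.12}$$

This tends to zero when $K\to\infty$ and then $R\to\infty$. Below, constants may depend on $b$, $R$ and $K$.

*Step 3: normality.* Let $D_i$ denote the change in a statistic when $Z_i$ is replaced by an independent copy $Z_i^*$. Define

$$A(z)=\frac{C\sigma}{\sqrt\lambda}\sum_m\int_{|t|\le R}|\Delta_t^{(m)}(z)|\,dt,\qquad B(z,\tilde z)=\frac{C\sigma^2}{\sqrt\lambda}\sum_m\int_{|t|\le R}|\Delta^{(m)}_t(z)||\Delta^{(m)}_t(\tilde z)|\,dt .$$

By Taylor's theorem, $|D_iF|\le A(Z_i)+A(Z_i^*)$. For $i\neq j$, $|D_iD_jF|$ is at most the sum of $B$ over $\{Z_i,Z_i^*\}\times\{Z_j,Z_j^*\}$. By (A.3) and $n\sigma^2\varepsilon=1$,

$$\sup A\le C\sigma\sqrt\lambda,\qquad nPA^2\le C,\qquad nPB(z,\cdot)\le CA(z)/\sigma .$$

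Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$. Let $\eta_i=E[F|\mathcal F_i]-E[F|\mathcal F_{i-1}]$ and $W=\sum_iE[\eta_i^2|\mathcal F_{i-1}]$. Then $|\eta_i|\le2\sup A\to0$ and $EW=\operatorname{Var}F$.

Replacing $Z_j$ changes each summand of $W$ with $i>j$ by at most $C\sup A\,\{PB(Z_j,\cdot)+PB(Z_j^*,\cdot)\}$. It leaves the other summands unchanged. Hence

$$|D_jW|\le C\sqrt\lambda\,\{A(Z_j)+A(Z_j^*)\}.$$

The Efron–Stein inequality gives $\operatorname{Var}W\le C\lambda\to0$ and $\operatorname{Var}F\le C$.

A martingale array with uniformly vanishing increments, whose conditional variance converges in probability to a constant, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). Arguing along subsequences, $Ee^{iF}-e^{-\operatorname{Var}F/2}\to0$. By (A.12),

$$Ee^{ib'F_n}-e^{-b'\Gamma_nb/2}\to0 .\tag{A.13}$$

*Step 4: the linear part.* We compute the projection $\hat F=\sum_iE[F|Z_i]$, starting with the step $\varepsilon$. Let

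$$\varphi^K(x)=(2\pi)^{-d}\int_{|u|\le K}e^{iu'x-u'\Omega u/2}\,du .$$

By Lemma 1, $E\nabla w^K(S_t)\to\nabla\varphi^K(Ht)$ uniformly on $|t|\le R$. Deleting one observation changes this expectation by $O(\sigma)$. Put

$$\Psi(t)=|\det H|\,(b't)\,\chi(t/R)\,(\nabla\varphi^K)(Ht).$$

By Taylor's theorem, the conditional mean of $|\det H|\int(b't)\chi(t/R)w^K(S_t)\,dt$ given $Z_i=z$ equals

$$\text{constant}+\sigma\int\Psi(t)'\Delta_t(z)\,dt+o(\sigma)\int_{|t|\le R}|\Delta_t(z)|\,dt ,$$

uniformly in $z$. By (A.3), the sum of the last term over the sample has variance $o(\lambda)$.

Shifting the variable of integration gives

$$\int\Psi'\Delta_t(z)\,dt=\lambda\int\phi_n(t)\,g(z,\theta_0+\sigma t)\,dt,\qquad\phi_n(t)=\frac1\lambda\sum_{j,l}c_l\Psi_j(t-l\lambda e_j).$$

The functions $\phi_n$ integrate to zero, have supports in a fixed ball, and converge uniformly to $-\operatorname{div}\Psi$.

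For bounded $\phi$ with $\int\phi=0$ and support in a fixed ball, define

$$\mathbb W_n(\phi)=(n\sigma)^{-1/2}\sum_i\int\phi(t)\{g(Z_i,\theta_0+\sigma t)-Q(\theta_0+\sigma t)\}\,dt .$$

The integral form of (A.1) and Assumptions 1 and 2 give $\operatorname{Var}\mathbb W_n(\phi)\le C\|\phi\|_\infty^2$ and $\operatorname{Var}\mathbb W_n(\phi)\to\mathcal E(\phi)$.

Repeat the calculation for each step $m\varepsilon$ and rescale $t$ by $\sqrt m$. Since $\sigma\sqrt\lambda=(n\sigma)^{-1/2}$, we obtain

$$\big\|\hat F+\mathbb W_n\big((\operatorname{div}\Psi)^*\big)\big\|_2\to0 .$$

As $K\to\infty$ and then $R\to\infty$, $\operatorname{div}\Psi\to\phi_b$ in $L^1((1+|t|)\,dt)$, and $\mathcal E$ is continuous in this norm. Because $\operatorname{Var}F\ge\operatorname{Var}\hat F$, (A.12) gives $\liminf b'\Gamma_nb\ge b'\Gamma b$.

It remains to show that $b'\Gamma b>0$. By the integral form of (A.2),

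$$b'\Gamma b=\iint\Big(\int\phi_b^*(t)\mathbf 1\{x\le v't\}\,dt\Big)^2dx\,\pi(dv).$$

The function inside the square has $x$-integral $v'\int t\,\phi_b^*(t)\,dt$. By $\sum\beta_m=1$ and two integrations by parts, this equals $v'H^{-1}b$. The support of $\pi$ spans $\mathbb R^d$, so $b'\Gamma b>0$ for $b\ne0$.

With (A.13), this gives $\Gamma_n^{-1/2}F_n\xrightarrow{d}N(0,I_d)$. Then (A.11) is the stated representation of $\theta^\dagger$. Proposition 1(ii) with $\delta_n=\sigma\sqrt\lambda+\sigma^\nu$ transfers it to the central root.

*Step 5: convergence of $\Gamma_n$.* The Hoeffding decomposition gives

$$\operatorname{Var}(F-\hat F)\le\tfrac14\sum_{i<j}E(D_iD_jF)^2\le Cn^2EB(Z_1,Z_2)^2 .$$

By Fubini's theorem, the right side is at most $C/\lambda$ times the sum over the steps of the integrals in (6). Under (6) it tends to zero. Step 4 and (A.12) then give $\Gamma_n\to\Gamma$. □

### A.9 Proof of Proposition 2

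We have $Q(\theta)=E\int_{-\infty}^{X'\theta}f_1(y|X)\,dy$, which is of class $C^{\nu+1}$. Since $f_0$ and $X$ are bounded, $P\{g_\theta\ne g_{\tilde\theta}\}\le C|\theta-\tilde\theta|$. Along any line, $g(z,\cdot)$ has at most one jump, of size $|Y|$. This gives Assumptions 1, 2(i) and 4. The class consists of a fixed function times indicators of half-spaces, with a Euclidean parameter, so it is VC-subgraph and image admissible Suslin.

Assumption 2(ii) holds with $V(h)=E[f_2(X'\theta_0|X)|X'h|]$. For Assumption 3, condition on $(X_0,X)$ to get

$$\operatorname{Var}\Big(\sum_ia_ig_{\theta_i}\Big)\ge c\,E\int\Big(\sum_ia_i\mathbf 1\{y\le X'\theta_i\}\Big)^2dy\ge-c\sum_{i,j}a_ia_jV(\theta_i-\theta_j).$$

The last step uses that $f_2$ is bounded.

Next, $\varepsilon L^\varepsilon g(Z,\theta)=Yk_X((X_0-X'\theta)/\varepsilon)$. A change of variables gives Assumption 5 with $M_k(\theta)=E[f_k(X'\theta|X)\int k_X(x)^{\otimes k}dx]$.

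The same formula gives $\varepsilon^{-1}P|\Delta_t||\Delta_s|\le C\Pr\{|X'(t-s)|\le2p\lambda|X|\}$. Let $X^*$ be an independent copy of $X$. The integral in (6) is at most

$$C\,E\operatorname{vol}\{|y|\le2R:\ |X'y|\le2p\lambda|X|,\ |X^{*\prime}y|\le2p\lambda|X^*|\}.$$

This volume is at most $C\lambda$ almost surely, and it is $O(\lambda^2)$ for each linearly independent pair. Dominated convergence gives (6). □
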